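# EXACT CONVERGENCE ORDERS ON UNIFORMLY REFINED MESHES FOR SPARSE ELLIPTIC OPTIMAL CONTROLS WITH CURVED SUPPORT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear finite element approximation of an elliptic optimal control problem with measure valued controls. The desired state is assumed to be bounded, and to be Lipschitz continuous and almost $H^{3/2}$ near the active set. The known $L^2$ error estimates for the optimal state are of first order, up to logarithms. Suppose that the active set is a hypersurface with nonvanishing Gauss curvature, along which the control and a $C^{2,1}$ adjoint state are nondegenerate. On uniformly refined simplicial meshes transversal to this hypersurface, we prove that the error is bounded from above and from below by multiples of $h^{7/6}$ in two dimensions and of $h^{9/7}$ in three. The exponents come from Diophantine approximation of the normals. For an arbitrary active set and meshes that are uniform near it, we show that the error is $o(h)$ for almost every orientation of the mesh. The gain is algebraic if the adjoint state has Hölder continuous second derivatives.

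**Key words.** optimal control, sparsity, finite elements, two-sided error estimates, geometry of numbers

**AMS subject classifications.** 49M25, 65N15, 65N30, 11H06

## 1. Introduction

We are concerned with the finite element approximation of the problem

$$\text{Minimize}\quad J(q,u)=\frac12\|u-u_d\|_{L^2(\Omega)}^2+\alpha\|q\|_{\mathcal M(\Omega)},\qquad q\in\mathcal M(\Omega),\tag{1.1}$$

subject to

$$-\Delta u=q\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega.\tag{1.2}$$

The domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is bounded, convex, and of class $C^{2,\beta}$. We write $\mathcal M(\Omega)=C_0(\Omega)^*$ and assume $\alpha>0$ and $u_d\in L^\infty(\Omega)$.

The formulation is due to Clason and Kunisch [8]. Its discretization by linear elements and nodal Dirac measures was proposed by Casas, Clason, and Kunisch [5]. Pieper and Vexler [15] showed that the optimal state $\bar u$ is bounded and deduced

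$$E_h:=\|\bar u-\bar u_h\|_{L^2(\Omega)}=\mathcal O\big(h|\ln h|^{r/2}\big),\tag{1.3}$$

with $r=2$ for $d=2$ and $r=\frac{11}4$ for $d=3$. First order, up to logarithms, is also what is known for the closely related state constrained problems [6, 3].

In [15, section 8.1] an example is computed whose optimal control is a line measure on a circle. The convergence appeared slightly faster than (1.3), but the evidence was considered inconclusive. The state in this example can be approximated with order $\frac32$, so the natural candidates for the true order are $1$ and $\frac32$.

Our main result is that on standard simplicial mesh hierarchies it is neither. Throughout, $u_d$ is mildly regular near the active set (Assumption 1). Suppose that the active set is a hypersurface with nonvanishing Gauss curvature, on which the solution is regular and nondegenerate (Definition 2.4). Suppose also that, near this set, the meshes are uniform refinements of a coarse mesh transversal to it. Then Theorem 6.3 gives

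$$c\,h^{\kappa_d}\le E_h\le C\,h^{\kappa_d},\qquad \kappa_2=\frac76,\quad \kappa_3=\frac97 .\tag{1.4}$$

For the lower bound it suffices that these hypotheses hold near a single point (Theorem 6.2).

We also obtain upper bounds that require nothing of the shape of the active set. For these, the mesh is assumed to be uniform near that set. For almost every orientation of the mesh we have $E_h=o(h)$, with no assumption on the solution (Theorem 5.1). If the adjoint state is of class $C^{2,\gamma}$ near the active set, the order is strictly larger than one for almost every orientation. For $\gamma=1$ the upper bound in (1.4) holds up to a logarithm (Theorem 5.2). Exceptional orientations do occur (Proposition 7.1).

The exponents can be motivated as follows. Moving the control to nodes at distance $b$ from the hypersurface costs about $b^2$, and lumping it at spacing $\ell$ costs about $\ell^3$. It therefore pays to use only those nodes that lie exceptionally close to the hypersurface. A box with $d-1$ sides $\ell$ and thickness $b$ typically contains a node if $\ell^{d-1}b\approx h^d$. Balancing the two costs gives the error $h^{3d/(2d+1)}$. However, where the normal is within an angle $h^{1/3}$ of the normal of a lattice plane, the cost remains $h^2$. Such parts contribute $h^{2+(d-1)/3}$ to $E_h^2$, which dominates for $d=2$ but not for $d=3$.

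The interaction of a grid with a sparse solution has been analyzed for finitely many Dirac measures [10, 12]. We know of no earlier estimate beyond first order for (1.1)–(1.2). Several of our tools are classical. The consistency of symmetric meshes comes from superconvergence theory [2, 16]. The potential theoretic argument in section 2 follows the study of the biharmonic obstacle problem [11, 4]. Reduced lattice bases, and averages over the orientation of the grid, were used by Mirebeau [14] to analyze anisotropic stencils.

Section 2 collects regularity properties of the solution. Section 3 introduces the discrete problem and separates the consistency error from the rest. In section 4 we approximate the optimal control by nodal measures. The general upper bounds are proved in section 5, and (1.4) in section 6. Section 7 contains examples and extensions.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\langle q,\psi\rangle=\int\psi\,dq$. The solution of (1.2) is $u(q)$, and $W=H^2(\Omega)\cap H_0^1(\Omega)$. Constants are independent of $h$, and $h$ is always sufficiently small.

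## 2. Optimality system and regularity

The following facts are contained in [15, Theorems 2.2 and 2.5, Corollary 2.6].

**Theorem 2.1.** *Problem (1.1)–(1.2) has a unique solution $(\bar q,\bar u)$, and $\bar u\in H^1_0(\Omega)\cap L^\infty(\Omega)$. The adjoint state $\bar z\in W$, defined by $-\Delta\bar z=\bar u-u_d$, satisfies*

$$|\bar z|\le\alpha,\qquad \operatorname{supp}\bar q^\pm\subset\mathcal A^\pm:=\{\bar z=\mp\alpha\}.\tag{2.1}$$

By convexity, (2.1) is also sufficient for optimality. The active set $\mathcal A=\mathcal A^+\cup\mathcal A^-$ is compact in $\Omega$. We set

$$\mu=|\bar q|,\qquad Z=\alpha-|\bar z|,\qquad m(x,r)=r^{4-d}\mu(B_{2r}(x)).$$

*Assumption 1.* There is an open set $D$ with $\mathcal A\subset D\Subset\Omega$ such that $u_d$ is Lipschitz continuous in $D$ and belongs to $H^t(D)$ for all $t<\frac32$.

This assumption is in force from now on. It holds if $u_d$ is smooth near $\mathcal A$, or continuous and piecewise smooth there.

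**Lemma 2.2.**

(i) *The quotient $m(x,r)/r^2$ is bounded for $x\in\mathcal A$ and small $r$. For each $x\in\mathcal A$ it tends to zero as $r\to0$.*

(ii) *There is a bounded Borel family of positive semidefinite matrices $H(x)$, $x\in\mathcal A$, such that $|y|^{-2}|Z(x+y)-\frac12y^TH(x)y|$ is bounded for $x\in\mathcal A$ and small $y$, and tends to zero as $y\to0$ for each $x$.*

(iii) *For $\mu$-almost every $x$ we have $H(x)=\lambda(x)\,n(x)n(x)^T$, where $\lambda\ge0$ and $n$ is a Borel field of unit vectors.*

*Proof.* Let $g(s)=1+|\ln s|$ for $d=2$ and $g(s)=1/s$ for $d=3$. Near $\mathcal A^+$ the function $u(\bar q^-)$ is harmonic, so $u(\bar q^+)$ is essentially bounded there. It differs by a harmonic function from the logarithmic or Newtonian potential of $\bar q^+$, which is lower semicontinuous. The same applies to $\bar q^-$. Hence

$$\sup_{x\in\mathcal A}\int g(|x-w|)\,d\mu(w)<\infty.\tag{2.2}$$

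In particular $\mu$ has no atoms. Since $r^{-2}m(x,r)\le c\int_{B_{2r}(x)}g(|x-w|)\,d\mu(w)$, (i) follows.

Let $F$ be the fundamental solution of $\Delta^2$, a multiple of $|x|^2\ln|x|$ or of $|x|$. The Laplacian of $\bar z-F*\bar q$ differs from $u_d$ by a harmonic function, so $\bar z-F*\bar q\in C^2(D)$. The second order Taylor remainder of $F$ at $w\ne0$ with increment $y$ is $o(|y|^2)$. For bounded $w$ and $y$ it is at most $c|y|^2g(|w|)$, as one sees by distinguishing $|y|\le|w|/2$ from $|y|>|w|/2$. By (2.2) and dominated convergence, $\bar z$ has a second order expansion at each $x\in\mathcal A$, with the stated bounds. As $Z\ge0=Z(x)$, this gives (ii).

Points where $H$ is invertible are isolated in $\mathcal A$, so they form a $\mu$-null set. It remains to consider $d=3$ and points $x$ where $H(x)$ has rank two. At such a point $\mathcal A$ is tangent to the kernel of $H(x)$. Thus there are $j\in\mathbb N$ and a unit vector $v$ from a fixed countable dense set such that

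$$|x'-x|\le2|(x'-x)\cdot v|\qquad\text{for all }x'\in\mathcal A\cap B_{1/j}(x).$$

For fixed $j$ and $v$, these points lie locally on Lipschitz curves and form a set of finite $\mathcal H^1$ measure. By (i), $\mu(B_r(x))=o(r)$ at every point, so $\mu$ vanishes on such sets [13, Theorem 6.9]. ∎

**Lemma 2.3.** *Let $U\subset D$ be open and $\bar z\in C^{2,\gamma}(U)$ with $0<\gamma\le1$. Then, locally in $U$, we have $\bar u\in C^{0,\gamma}$, $m(x,r)\le cr^{2+\gamma}$, and $\bar z\in H^{2+t}$ for all $t<1+\frac\gamma2$.*

*Proof.* The first claim follows from $\bar u=u_d-\Delta\bar z$. For small $r$ the measure $\bar q$ has one sign in $B_{4r}(x)$. With a cutoff function $\phi$ for $B_{2r}(x)$ in $B_{4r}(x)$ we get

$$\mu(B_{2r}(x))\le|(\bar u-\bar u(x),\Delta\phi)|\le cr^{d-2+\gamma}.$$

Consequently $\iint|x-w|^{4-2t-d}d\mu\,d\mu$ is locally finite for $1<t<1+\frac\gamma2$, which implies $\bar q\in H^{t-2}_{\rm loc}(U)$. Now apply interior regularity to the state equation and then to the adjoint equation. ∎

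**Definition 2.4.** A point of $\mathcal A$ is called *curved* if it has a neighborhood $U$ such that

- $\Gamma=\mathcal A\cap U$ is a $C^2$ hypersurface with nonvanishing Gauss curvature;
- $\mu\ge c\,\mathcal H^{d-1}|_\Gamma$ for some $c>0$;
- $\bar z\in C^{2,1}(U)$, and its second normal derivative does not vanish on $\Gamma$.

Near a curved point, $n(x)$ is the normal of $\Gamma$, and $Z$ is bounded above and below by positive multiples of $\operatorname{dist}(\cdot,\Gamma)^2$.

## 3. Discretization

Let $\{\mathcal T_h\}$ be conforming, shape regular simplicial meshes with boundary vertices on $\partial\Omega$ and cell diameters between $ch$ and $h$. Let $V_h$ be the space of continuous piecewise linear functions with zero boundary values, extended by zero to $\Omega$. The interior nodes are $x_i$, the nodal basis is $\{e_i\}$, and $\mathcal M_h=\operatorname{span}\{\delta_{x_i}\}$.

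We denote by $I_h$, $R_h$, and $\Delta_h$ the nodal interpolation, the Ritz projection, and the discrete Laplacian. With $[v]_i=(\nabla v,\nabla e_i)$ we have the standard estimates

$$\|R_h\psi-I_h\psi\|\le ch^2\|\psi\|_{H^2}\quad(\psi\in W),\qquad \|\Delta_hv_h\|^2\le ch^{-d}\sum_i[v_h]_i^2\quad(v_h\in V_h).\tag{3.1}$$

The discrete state $u_h(q)\in V_h$ solves $(\nabla u_h(q),\nabla v_h)=\langle q,v_h\rangle$ for all $v_h\in V_h$. By [5], the functional $J(q,u_h(q))$ has a unique minimizer $\bar q_h$ in $\mathcal M_h$. We write $\bar u_h=u_h(\bar q_h)$. The discrete adjoint state $\bar z_h\in V_h$ satisfies

$$(\nabla\bar z_h,\nabla v_h)=(\bar u_h-u_d,v_h),\qquad|\bar z_h|\le\alpha,\qquad\bar z_h=\mp\alpha\ \text{ on }\operatorname{supp}\bar q_h^\pm.\tag{3.2}$$

Put

$$\zeta_h=R_h\bar z-I_h\bar z,\qquad L_h=|\ln h|^3,\qquad\varepsilon_h^2=\int m(x,h)\,d\mu(x).$$

Since $\Delta\bar z$ is bounded, the maximum norm estimate used in the proof of [15, Theorem 5.1] gives

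$$\|\zeta_h\|_{L^\infty}\le\|R_h\bar z-\bar z\|_{L^\infty}\le ch^2L_h.\tag{3.3}$$

**Lemma 3.1.**

(i) *For $\psi\in W$ we have $\|\Delta_hI_h\psi\|\le c\|\psi\|_{H^2}$. Conversely, each $v_h\in V_h$ equals $I_h\psi$ for some $\psi\in W$ with $\|\psi\|_{H^2}\le c\|\Delta_hv_h\|$.*

(ii) *We have $\|\bar u-u_h(\bar q)\|\le c\varepsilon_h$. For all $q\in\mathcal M_h$,*

$$\|u_h(q)-\bar u\|\le c\big(\|u(q)-\bar u\|+\varepsilon_h\big),\qquad\|u(q)-\bar u\|\le c\big(\|u_h(q)-\bar u\|+\varepsilon_h\big).$$

*Proof.* (i) The function $\Delta_hR_h\psi$ is the $L^2$ projection of $\Delta\psi$. The first bound thus follows from (3.1) and an inverse estimate. For the converse, let $w\in W$ solve $\Delta w=\Delta_hv_h$, so that $R_hw=v_h$. Add to $w$ disjoint smooth bumps of radius $ch$ and height $(v_h-I_hw)(x_i)$ centered at the nodes. Their sum has $H^2$ norm at most $ch^{-2}\|R_hw-I_hw\|\le c\|w\|_{H^2}$.

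(ii) Partition $\mathcal A$ into Borel sets $\tilde K\subset\bar K$, $K\in\mathcal T_h$. Then $h^{4-d}\sum_K\mu(\tilde K)^2\le\varepsilon_h^2$. On each cell,

$$|\psi-I_h\psi|\le ch^{2-d/2}\|\psi\|_{H^2(K)},\qquad|I_h\psi-R_h\psi|\le ch^{-d/2}\|I_h\psi-R_h\psi\|_{L^2(K)}.$$

The Cauchy–Schwarz inequality and (3.1) yield

$$\int\big(|\psi-I_h\psi|+|\psi-R_h\psi|\big)\,d\mu\le c\varepsilon_h\|\psi\|_{H^2}.$$

The first claim follows from $(\bar u-u_h(\bar q),-\Delta\psi)=\langle\bar q,\psi-R_h\psi\rangle$. For $q\in\mathcal M_h$ we have

$$(u_h(q)-u_h(\bar q),-\Delta_hI_h\psi)=(u(q)-\bar u,-\Delta\psi)+\langle\bar q,\psi-I_h\psi\rangle.$$

Together with (i), this gives the other two claims by duality. ∎

By (3.2),

$$\|\Delta_h(\bar z_h-R_h\bar z)\|\le E_h.\tag{3.4}$$

Lemma 3.1(i), (1.3), and (3.3) now show that $\bar z_h\to\bar z$ uniformly. Hence $\bar q_h^\pm$ is supported in any prescribed neighborhood of $\mathcal A^\pm$ once $h$ is small.

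**Lemma 3.2.** *For every $q\in\mathcal M_h$,*

$$\tfrac12E_h^2\le\tfrac12\|u_h(q)-\bar u\|^2+\langle q,\bar z\rangle+\alpha\|q\|_{\mathcal M}+\langle q-\bar q_h,\zeta_h\rangle.$$

*Proof.* We have $(u_h(q),\bar u-u_d)=\langle q,R_h\bar z\rangle$ and $(\bar u,\bar u-u_d)=\langle\bar q,\bar z\rangle=-\alpha\|\bar q\|_{\mathcal M}$. Expanding the square gives

$$J(q,u_h(q))-J(\bar q,\bar u)=\tfrac12\|u_h(q)-\bar u\|^2+\big(\langle q,\bar z\rangle+\alpha\|q\|_{\mathcal M}\big)+\langle q,\zeta_h\rangle.$$

The left-hand side is minimal for $q=\bar q_h$, and the term in parentheses is nonnegative. ∎

Next we control $\zeta_h$. Let $\mathcal K$ be the Kuhn triangulation of $\mathbb R^d$, in which each cube of $\mathbb Z^d$ is cut into $d!$ simplices along its main diagonal. It is invariant under integer translations and under $x\mapsto-x$.

We call $\mathcal T_h$ *uniform in an open set $U$, with matrix $Q$,* if all cells meeting $U$ belong to $\xi_h+hQ\mathcal K$. The invertible matrix $Q$ is independent of $h$, and the shift $\xi_h\in\mathbb R^d$ is arbitrary. Regular refinement of a coarse mesh, by Freudenthal's algorithm if $d=3$, produces meshes that are uniform in the interior of each coarse cell [1].

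**Lemma 3.3.** *On the mesh $\xi_h+hQ\mathcal K$ let $\tau_i(w)=[w-I_hw]_i$. Then*

$$\Big(h^{-d}\sum_i\tau_i(w)^2\Big)^{1/2}\le ch^t\|w\|_{H^{2+t}(\mathbb R^d)},\qquad0\le t\le2.$$

*For fixed $w\in H^3(\mathbb R^d)$ the left-hand side is $o(h)$.*

*Proof.* If $w$ is a quadratic polynomial, then $w-I_hw$ is periodic. Hence $\tau_i(w)$ equals the integral of $\nabla(w-I_hw)\cdot\nabla\sum_je_j=0$ over one period. By symmetry, $\tau_i$ also vanishes on functions that are odd about $x_i$. It therefore vanishes on all cubic polynomials. The Bramble–Hilbert lemma gives the cases $t=0$ and $t=2$, and interpolation gives the others. The last claim follows from the density of $H^4$ in $H^3$. ∎

**Lemma 3.4.** *Let $r\ge6h$ and let the mesh be uniform in $B_{3r}(x)\subset D$. Let $\phi$ be supported in $B_r(x)$, with $|\nabla^k\phi|\le cr^{-k}$ for $k\le2$. Then*

$$h^{-d}\sum_i[I_h(\phi\zeta_h)]_i^2\le ch^{-d}\sum_{x_i\in B_{2r}(x)}\tau_i(\bar z)^2+cr^{d-4}h^4L_h^2.$$

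*Proof.* Write $v=\zeta_h$, so that $[v]_i=\tau_i(\bar z)$, and denote nodal values by subscripts. Set

$$T^2=h^{-d}\sum_{x_i\in B_{2r}(x)}[v]_i^2,\qquad V^2=h^d\sum_{x_i\in B_{3r}(x)}v_i^2 .$$

By (3.3), $V^2\le cr^dh^4L_h^2$. The stiffness entries $a_{ij}=[e_j]_i$ are $\mathcal O(h^{d-2})$, and the rows in question annihilate affine functions. Thus $[I_h\phi]_i=\mathcal O(h^dr^{-2})$ and

$$[I_h(\phi v)]_i=\phi_i[v]_i+v_i[I_h\phi]_i+\sum_ja_{ij}(\phi_j-\phi_i)(v_j-v_i).$$

The quantity to be estimated is therefore at most

$$c\big(T^2+r^{-4}V^2+r^{-2}\|\nabla v\|^2_{L^2(B_{r+2h}(x))}\big).$$

Let $\chi$ be a cutoff function for $B_{3r/2}(x)$ in $B_{2r}(x)$. Then $I_h(\chi v)=v$ on $B_{r+2h}(x)$, and

$$\|\nabla I_h(\chi v)\|^2=\sum_i\chi_i^2v_i[v]_i-\frac12\sum_{i,j}a_{ij}(\chi_i-\chi_j)^2v_iv_j\le TV+cr^{-2}V^2.$$

Young's inequality finishes the proof. ∎

In particular, let the mesh be uniform in $U\subset D$ and fix $\phi\in C_c^\infty(U)$. We have $\bar z\in H^3_{\rm loc}(D)$ by Theorem 2.1. A partition of unity and the last two lemmas give

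$$\|\Delta_hI_h(\phi\zeta_h)\|=\begin{cases}o(h)&\text{always},\\ \mathcal O(h^t)&\text{if }\bar z\in H^{2+t}_{\rm loc}(U),\ t<2.\end{cases}\tag{3.5}$$

## 4. Nodal approximation of the optimal control

By a *nodal averaging* we mean a Borel family $\nu=(\nu_x)_{x\in\mathcal A}$ of probability measures in $\mathcal M_h$ such that $\nu_x$ has barycenter $x$ and is supported in a ball $B_{r(x)}(x)$. The radii will always tend to zero uniformly with $h$. We set

$$q_\nu=\int\nu_x\,d\bar q(x)\in\mathcal M_h,\qquad\mathcal E(\nu)=\int\big(m(x,r(x))+\langle\nu_x,Z\rangle\big)\,d\mu(x).$$

Barycentric coordinates provide a nodal averaging with $r=2h$, and $q_\nu$ is then the interpolant used in [5, 15]. For this choice Lemma 2.2 bounds the integrand by $ch^2$.

**Lemma 4.1.** *Every nodal averaging satisfies*

$$\|u_h(q_\nu)-\bar u\|^2+\langle q_\nu,\bar z\rangle+\alpha\|q_\nu\|_{\mathcal M}\le c\big(\mathcal E(\nu)+\varepsilon_h^2\big).$$

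*Proof.* The measure $q_\nu$ is nonnegative near $\mathcal A^+$ and nonpositive near $\mathcal A^-$. Hence the last two terms on the left add up to $\int\langle\nu_x,Z\rangle\,d\mu$. By Lemma 3.1 it remains to estimate $\|u(q_\nu)-\bar u\|$.

Let $\psi\in W$ and $p=\frac74$. Let $G$ be the $p$th root of the uncentered maximal function of $|\nabla^2\psi|^p$. Since $p<2$, we have $\|G\|\le c\|\psi\|_{H^2}$. Since $p>\frac d2$, on each ball $B$ of radius $r$ there is an affine function $P$ with

$$\|\psi-P\|_{L^\infty(B)}\le cr^2\Big(r^{-d}\int_B|\nabla^2\psi|^p\Big)^{1/p}\le cr^{2-d}\int_BG.$$

As $\nu_x-\delta_x$ annihilates affine functions, it follows that

$$|\langle q_\nu-\bar q,\psi\rangle|\le c\,(G,\Phi),\qquad\Phi=\int r(x)^{2-d}\,\mathbf 1_{B_{r(x)}(x)}\,d\mu(x).$$

Write $\|\Phi\|^2$ as a double integral over $x$ and $x'$. By symmetry it suffices to consider $r(x')\le r(x)$. The integrand then vanishes unless $|x-x'|<2r(x)$, and it is at most $cr(x)^{2-d}r(x')^2\le cr(x)^{4-d}$. Thus $\|\Phi\|^2\le c\int m(x,r(x))\,d\mu$, and duality gives the claim. ∎

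Since $Z$ grows quadratically in only one direction, we look for averagings supported in thin boxes. For a unit vector $n$, let $|k\wedge n|$ be the length of the component of $k$ orthogonal to $n$. Let $0<b\le\ell$. We call $n$ *$(\ell,b)$-resonant* if there is a vector $k\in Q^{-T}\mathbb Z^d\setminus\{0\}$ with

$$|k|\le h/b\qquad\text{and}\qquad|k\wedge n|\le h/\ell.$$

**Lemma 4.2.**

(i) *If $n$ is not $(\ell,b)$-resonant, every $x\in\mathbb R^d$ is the barycenter of a probability measure on points $y\in\xi_h+hQ\mathbb Z^d$ with*

$$|y-x|<c_d\,\ell,\qquad|(y-x)\cdot n|<c_d\,b.$$

(ii) *The $(\ell,b)$-resonant directions have surface measure at most $ch^d\ell^{1-d}b^{-1}$.*

*Proof.* (i) Let $S$ multiply $n$ by $1/b$ and $n^\perp$ by $1/\ell$. The dual of the lattice $hSQ\mathbb Z^d$ consists of vectors of squared length

$$h^{-2}\big(\ell^2|k\wedge n|^2+b^2(k\cdot n)^2\big),\qquad k\in Q^{-T}\mathbb Z^d.$$

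Because $b\le\ell$ and $n$ is not resonant, this exceeds $1$ for $k\ne0$. By Mahler's transference theorem, the last successive minimum of a lattice times the first minimum of its dual is at most $d!$; see [7, Chapter VIII]. So there are independent vectors $v_1,\dots,v_d\in hQ\mathbb Z^d$ with $|Sv_j|\le d!$. Tile $\mathbb R^d$ by the parallelepipeds they span, starting at $\xi_h$. The multilinear interpolation weights on the tile containing $x$ define the required measure.

(ii) A given $k$ accounts for a set of directions of measure at most $c\,(h/(\ell|k|))^{d-1}$. Moreover $\sum_{0<|k|\le h/b}|k|^{1-d}\le ch/b$. ∎

Taking the first admissible $d$-tuple in a fixed enumeration makes the construction in (i) Borel measurable in all parameters.

For $0<\gamma\le1$ define

$$\ell_h(n)=\max_{k\in Q^{-T}\mathbb Z^d\setminus\{0\}}\ \min\Big\{\frac h{|k\wedge n|},\Big(\frac h{|k|}\Big)^{\frac2{2+\gamma}}\Big\}\le ch^{\frac2{2+\gamma}}$$

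and

$$\kappa_2(\gamma)=1+\frac\gamma{4+2\gamma},\qquad\kappa_3(\gamma)=1+\frac{2\gamma}{6+\gamma}.$$

Note that $\kappa_d(1)=\kappa_d$ and $1<\kappa_d(\gamma)<1+\frac\gamma2$. For $\ell\le1$, the direction $n$ is $(\ell,\ell^{1+\gamma/2})$-resonant if and only if $\ell\le\ell_h(n)$.

**Lemma 4.3.** *We have $\int_{\mathbb S^{d-1}}\ell_h(n)^{2+\gamma}\,dn\le ch^{2\kappa_d(\gamma)}$.*

*Proof.* By Lemma 4.2(ii) the integral is at most

$$c\int_0^{ch^{2/(2+\gamma)}}s^{1+\gamma}\min\{1,h^ds^{-d-\gamma/2}\}\,ds.$$

For $d=2$ the integrand is bounded by $h^2s^{\gamma/2-1}$, which gives $ch^{2+\gamma/(2+\gamma)}$. For $d=3$ we split the integral at $s_0=h^{6/(6+\gamma)}$. Both parts are bounded by $cs_0^{2+\gamma}$. ∎

## 5. General error estimates

In this section the shape of $\mathcal A$ is arbitrary. We fix $Q$ and, for $R\in SO(d)$, consider meshes that are uniform in $D$ with matrix $RQ$. Outside $D$ they are arbitrary, with mesh constants independent of $R$. "Almost every $R$" refers to Haar measure.

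Choose $\phi\in C_c^\infty(D)$ equal to one near $\mathcal A$, and let $\sigma_h=\|\Delta_hI_h(\phi\zeta_h)\|$. Both $q_\nu$ and $\bar q_h$ are supported at nodes where $\phi=1$. Hence

$$\langle q_\nu-\bar q_h,\zeta_h\rangle=\big(u_h(q_\nu)-\bar u_h,-\Delta_hI_h(\phi\zeta_h)\big)\le\big(\|u_h(q_\nu)-\bar u\|+E_h\big)\sigma_h.$$

Lemmas 3.2 and 4.1 and Young's inequality give, for every nodal averaging,

$$E_h^2\le c\big(\mathcal E(\nu)+\varepsilon_h^2+\sigma_h^2\big).\tag{5.1}$$

**Theorem 5.1.** *Let Assumption 1 hold and let the meshes be uniform in $D$ with matrix $RQ$. Then $E_h=o(h)$ for almost every $R$.*

*Proof.* By Fubini's theorem, almost every $R$ has the following property: for $\mu$-almost every $x$, the vector $n(x)$ is parallel to no nonzero element of $RQ^{-T}\mathbb Z^d$. Fix such an $R$ and numbers $0<\epsilon<1<M$.

Let $Y_M$ be the set of $x$ for which $n(x)$ is $(Mh,\epsilon h)$-resonant for the matrix $RQ$. This set does not depend on $h$. Only finitely many $k$ are involved, so $\mu(Y_M)\to0$ as $M\to\infty$.

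Use barycentric coordinates on $Y_M$ and Lemma 4.2(i) elsewhere. Lemma 2.2 and dominated convergence give

$$\limsup_{h\to0}h^{-2}\mathcal E(\nu)\le c\big(\epsilon^2+\mu(Y_M)\big),$$

with $c$ independent of $\epsilon$ and $M$. Furthermore $\varepsilon_h=o(h)$ by Lemma 2.2(i), and $\sigma_h=o(h)$ by (3.5). Insert these bounds in (5.1), let $M\to\infty$, and then let $\epsilon\to0$. ∎

**Theorem 5.2.** *In the setting of Theorem 5.1, assume in addition that $\bar z\in C^{2,\gamma}(D)$ with $0<\gamma\le1$. Put $\kappa=\kappa_d(\gamma)$ and*

$$\omega_h(R)=\int\ell_h\big(R^Tn(x)\big)^{2+\gamma}\,d\mu(x).$$

*Then, with constants independent of $R$,*

$$E_h^2\le c\big(\omega_h(R)+h^{2\kappa}\big),\qquad\int_{SO(d)}\omega_h(R)\,dR\le ch^{2\kappa}.$$

*Moreover, $E_h\le c_R\,h^\kappa|\ln h|$ for almost every $R$.*

*Proof.* At $x$ apply Lemma 4.2(i) with $\ell=2\ell_h(R^Tn(x))$ and $b=\ell^{1+\gamma/2}$. For $\mu$-almost every $x$ and all $y\in\operatorname{supp}\nu_x$, Taylor's formula and Lemma 2.2(iii) give

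$$Z(y)\le c\big(|(y-x)\cdot n(x)|^2+|y-x|^{2+\gamma}\big)\le c\ell^{2+\gamma}.$$

Lemma 2.3 gives the same bound for $m(x,c_d\ell)$. Thus $\mathcal E(\nu)\le c\,\omega_h(R)$. By Lemma 2.3 and (3.5) we also have $\varepsilon_h+\sigma_h\le ch^\kappa$. The first estimate now follows from (5.1). The second follows from Fubini's theorem and Lemma 4.3.

Consequently $\sum_{j\ge j_0}j^{-2}2^{2\kappa j}\omega_{2^{-j}}(R)$ is finite for almost every $R$. Since $\omega_h(R)$ is nondecreasing in $h$, the last claim follows. ∎

*Remark 5.3.* If, in Theorem 5.2, $H=0$ holds $\mu$-almost everywhere, then barycentric coordinates give $\mathcal E(\nu)\le ch^{2+\gamma}$. In this case (5.1) yields every order below $1+\frac\gamma2$, for every $R$. We do not claim that $\kappa_d(\gamma)$ is optimal for $\gamma<1$.

## 6. Exact order of convergence

We start with the lower bound. Let the mesh be uniform, with matrix $Q$, near a curved point. Choose small concentric balls $U'\Subset U\subset D$ around that point, and let $\Gamma=\mathcal A\cap U$. Let $\Gamma_0\Subset U'$ be a relatively open piece of $\Gamma$ on which the Gauss map is bi-Lipschitz. We write $|\cdot|$ for $\mathcal H^{d-1}$ and set

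$$\ell=h^{2/3}\quad(d=2),\qquad\ell=h^{6/7}\quad(d=3),\qquad b=\ell^{3/2}.$$

Then $h=o(\ell)$ and $\ell^2=o(b)$.

The next lemma finds many places where the nearby nodes are badly positioned, while much better nodes are available slightly farther away.

**Lemma 6.1.** *There are $a,c\in(0,1)$ such that for each $\epsilon\in(0,1)$ there is $M\ge1$ with the following property. For small $h$ there is a set $X\subset\Gamma_0$ with $\ell^3|X|\ge ch^{2\kappa_d}$ such that, for all $x\in X$,*

(a) *every node in $B_{a\ell}(x)$ has distance at least $ab$ from $\Gamma$;*

(b) *$n(x)$ is not $(M\ell,\epsilon b)$-resonant.*

*Proof. The case $d=2$.* Here $b=h$. The normals of $\Gamma_0$ fill an arc, so at some point of $\Gamma_0$ the normal is parallel to a nonzero $k_0\in Q^{-T}\mathbb Z^2$. Let $x(s)$ be the arc length parametrization starting at that point, and put

$$f(y)=k_0\cdot(y-\xi_h)/h.$$

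The function $f$ takes integer values at the nodes. Since the curvature is nonzero, $|k_0\wedge n(x(s))|$ is comparable to $|s|$. Thus $|\frac d{ds}f(x(s))|$ is comparable to $1/\ell$ for $\frac12h^{1/3}\le s\le3h^{1/3}$. It follows that the set

$$X=\big\{x(s):\ h^{1/3}\le s\le2h^{1/3},\ \operatorname{dist}(f(x(s)),\mathbb Z)\ge\tfrac14\big\}$$

satisfies $|X|\ge ch^{1/3}$, and so $\ell^3|X|\ge ch^{7/3}$.

Let $x\in X$, let $y\in B_{a\ell}(x)$ be a node, and let $y'$ be its nearest point on $\Gamma$. Then $|y'-x|\le2a\ell$, so $|f(y')-f(x)|\le\frac18$ if $a$ is small. Hence $|f(y)-f(y')|\ge\frac18$, which gives $|y-y'|\ge h/(8|k_0|)$. This proves (a).

Resonance in (b) would require $|k|\le1/\epsilon$ and $|k\wedge n(x)|\le h^{1/3}/M$. The finitely many such $k$ that are not parallel to $k_0$ are excluded for small $h$. Those parallel to $k_0$ satisfy $|k\wedge n(x)|\ge ch^{1/3}$ and are excluded for large $M$.

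*The case $d=3$.* Here $\ell^2b=h^3$. Let $Y$ be the set of $x\in\Gamma_0$ for which some nonzero $v\in Q\mathbb Z^3$ satisfies

$$h|v|\le4\vartheta\ell,\qquad h|v\cdot n(x)|\le3b.$$

Since the Gauss map is bi-Lipschitz,

$$|Y|\le c\sum_{0<|v|\le4\vartheta\ell/h}\frac b{h|v|}\le c\vartheta^2.$$

Fix $\vartheta\in(0,1)$ such that $|Y|\le\frac14|\Gamma_0|$.

Call a node *close* if its distance from $\Gamma$ is less than $b$. Two close nodes $y,y'\in B_{2\vartheta\ell}(x)$ satisfy $|(y-y')\cdot n(x)|\le2b+c\ell^2\le3b$. For $x\notin Y$ this ball therefore contains at most one close node.

Let $a\le\vartheta$. The close nodes within distance $a\ell$ of $\Gamma_0\setminus Y$ are then $\vartheta\ell$-separated, so there are at most $c(\vartheta\ell)^{-2}$ of them. The balls of radius $a\ell$ around them cover an area of at most $c(a/\vartheta)^2$. For small $a$ this is less than $\frac14|\Gamma_0|$. Thus (a) holds on at least half of $\Gamma_0$.

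By Lemma 4.2(ii), property (b) fails on an area of at most $c/(M^2\epsilon)$. For large $M$, both properties therefore hold on a set $X$ with $|X|\ge\frac14|\Gamma_0|$. Finally, $\ell^3=h^{18/7}$. ∎

**Theorem 6.2.** *Let Assumption 1 hold. If $\mathcal A$ contains a curved point near which the meshes are uniform, then $E_h\ge ch^{\kappa_d}$ for some $c>0$.*

*Proof.* We may assume $\Gamma\subset\mathcal A^+$ and $Z=\bar z+\alpha$ in $U$. Take $\phi\in C_c^\infty(U)$ with $\phi=1$ on $U'$. The finite element function

$$\bar z_h-R_h\bar z+I_h(\phi\zeta_h)$$

equals $\bar z_h-\bar z$ at the nodes in $U'$. Lift it to $\psi\in W$ by Lemma 3.1(i). From (3.4), (3.5), and Lemma 2.3 we obtain

$$\|\psi\|_{H^2}\le c\,(E_h+h^{4/3}).\tag{6.1}$$

The discrete optimality conditions (3.2) become

$$Z+\psi\ge0\ \text{ at all nodes in }U',\qquad Z+\psi=0\ \text{ on }U'\cap\operatorname{supp}\bar q_h.\tag{6.2}$$

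Let $X$ be the set from Lemma 6.1, for an $\epsilon$ fixed below. For $x\in X$ let $\mathcal B=B_{C\ell}(x)$, where $C=2(c_dM+1)$. We claim that

$$\ell^{d+2}\le c\Big(\|\bar u-\bar u_h\|^2_{L^2(\mathcal B)}+\|\nabla^2\psi\|^2_{L^2(\mathcal B)}+\|\nabla\psi\|^2_{L^2(\Gamma\cap\mathcal B)}\Big).\tag{6.3}$$

*First case: $\bar q_h$ vanishes in $B_{a\ell}(x)$.* Let $\varphi$ be a smooth cutoff function for $B_{a\ell/4}(x)$ in $B_{a\ell/2}(x)$. Then $(\nabla\bar u_h,\nabla I_h\varphi)=0$, and therefore

$$c\ell^{d-1}\le\langle\bar q,\varphi\rangle=(\bar u-\bar u_h,-\Delta\varphi)+\sum_i\big(\bar u_h(x_i)-\bar u(x)\big)\tau_i(\varphi).$$

The first term on the right is at most $c\ell^{d/2-2}\|\bar u-\bar u_h\|_{L^2(\mathcal B)}$. By Lemma 3.3 with $t=2$ and the Lipschitz continuity of $\bar u$, the sum is at most

$$ch^2\ell^{d/2-4}\big(\|\bar u-\bar u_h\|_{L^2(\mathcal B)}+\ell^{1+d/2}\big).$$

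Since $h=o(\ell)$, we conclude that $\ell^{1+d/2}\le c\|\bar u-\bar u_h\|_{L^2(\mathcal B)}$. This gives (6.3).

*Second case: there is a node $y\in B_{a\ell}(x)\cap\operatorname{supp}\bar q_h$.* By (a), $\varrho=\operatorname{dist}(y,\Gamma)\ge ab$. Let $x'$ be the orthogonal projection of $y$ onto the tangent plane at $x$. Then $|y-x'|\le\varrho+c\ell^2\le2\varrho$.

By (b) and Lemma 4.2(i), $x'$ is the barycenter of a probability measure $\nu$ on nodes in $\mathcal B$ that lie within $c_d\epsilon b$ of the tangent plane. For small $h$ these nodes lie within $2c_d\epsilon b$ of $\Gamma$. Recall that $Z$ is comparable to $\operatorname{dist}(\cdot,\Gamma)^2$. We can therefore fix $\epsilon$, independently of $x$, $h$, and $M$, so that $\langle\nu,Z\rangle\le\frac12Z(y)$. Then (6.2) yields

$$c\varrho^2\le\tfrac12Z(y)\le\langle\nu,\psi\rangle-\psi(y).$$

Let $P$ be the affine function for which $\psi-P$ and its gradient have mean zero on $\mathcal B$. The right-hand side is at most

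$$2\|\psi-P\|_{L^\infty(\mathcal B)}+2\varrho|\nabla P|\le c\ell^{2-d/2}\|\nabla^2\psi\|_{L^2(\mathcal B)}+2\varrho|\nabla P|.$$

Since $\varrho^2\ge a^2\ell^3$, it follows that

$$\ell^{d+2}\le c\|\nabla^2\psi\|_{L^2(\mathcal B)}^2\qquad\text{or}\qquad\ell^{d+2}\le c\ell^{d-1}|\nabla P|^2.$$

The scaled trace and Poincaré inequalities give

$$\ell^{d-1}|\nabla P|^2\le c\|\nabla\psi\|^2_{L^2(\Gamma\cap\mathcal B)}+c\ell\|\nabla^2\psi\|^2_{L^2(\mathcal B)}.$$

Hence (6.3) holds in this case too.

A maximal $2C\ell$-separated subset of $X$ has at least $c\ell^{1-d}|X|$ points, and the corresponding balls $\mathcal B$ are disjoint. We sum (6.3) over these balls and use the trace theorem and (6.1):

$$h^{2\kappa_d}\le c\ell^3|X|\le c\big(E_h^2+\|\psi\|_{H^2}^2\big)\le c\big(E_h^2+h^{8/3}\big).$$

Since $2\kappa_d<\frac83$, the theorem follows. ∎

For the matching upper bound we allow several lattices, as they arise when a coarse mesh is refined.

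*Assumption 2.* There are finitely many disjoint open polytopes, independent of $h$, whose closures cover $D$ and in each of which the meshes are uniform. No facet of these polytopes lies in a tangent hyperplane of $\mathcal A$.

**Theorem 6.3.** *Suppose that $\mathcal A\ne\emptyset$, that every point of $\mathcal A$ is curved, and that Assumptions 1 and 2 hold. Then there are $c,C>0$ such that, for all small $h$,*

$$ch^{7/6}\le\|\bar u-\bar u_h\|_{L^2(\Omega)}\le Ch^{7/6}\qquad\text{if }d=2,$$

$$ch^{9/7}\le\|\bar u-\bar u_h\|_{L^2(\Omega)}\le Ch^{9/7}\qquad\text{if }d=3.$$

*The same bounds hold for $\|\bar q-\bar q_h\|_{W^*}$.*

*Proof.* After shrinking $D$ we have $\bar z\in C^{2,1}(D)$. By Lemma 2.3, $\mu\le c\mathcal H^{d-1}|_{\mathcal A}$ and $\varepsilon_h\le ch^{3/2}$. The statement on the control thus follows from the one on the state by Lemma 3.1(ii).

Let $\Sigma$ be the union of the boundaries of the polytopes. By transversality,

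$$|\{x\in\mathcal A:\operatorname{dist}(x,\Sigma)\le r\}|\le cr.\tag{6.4}$$

In particular $\mathcal A\not\subset\Sigma$, and Theorem 6.2 gives the lower bound. We prove the upper bound in three steps.

*Step 1: the comparison control.* Let $\rho=C_0h^{2/3}$ and $\mathcal A_\rho=\{x\in\mathcal A:\operatorname{dist}(x,\Sigma)\ge\rho\}$. For $x\in\mathcal A_\rho$ choose $\nu_x$ as in the proof of Theorem 5.2, with $\gamma=1$ and the lattice of the polytope containing $x$. Since $\ell_h\le ch^{2/3}$, this measure is supported in that polytope if $C_0$ is large. On $\mathcal A\setminus\mathcal A_\rho$ use barycentric coordinates.

The Gauss map is a local diffeomorphism on the compact set $\mathcal A$. It therefore maps $\mu$ to a measure with bounded density. Lemma 4.3 and (6.4) give

$$\mathcal E(\nu)\le c\big(h^{2\kappa_d}+h^2\rho\big)\le ch^{2\kappa_d}.\tag{6.5}$$

*Step 2: a cutoff function avoiding $\Sigma$.* Put $s(x)=\frac1{10}\min\{\operatorname{dist}(x,\Sigma),s_0\}$, where $s_0=\operatorname{dist}(\mathcal A,\partial D)$. Vitali's lemma provides finitely many points $y_j\in\mathcal A_\rho$, with $s_j=s(y_j)$, such that the balls $B_{s_j/10}(y_j)$ are disjoint and the balls $B_{s_j/2}(y_j)$ cover $\mathcal A_\rho$.

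The balls $B_{3s_j}(y_j)$ avoid $\Sigma$. Since $s$ is $\frac1{10}$-Lipschitz, intersecting balls of this family have comparable radii, and the overlap is bounded. By (6.4), at most $cr^{2-d}$ of the radii $s_j$ lie in $[r,2r]$. Hence

$$\sum_js_j^{d-4}\le c\rho^{-2}.$$

Let $\phi_j$ be a cutoff function for $B_{s_j/2}(y_j)$ in $B_{s_j}(y_j)$, and define

$$\eta=1-\prod_j(1-\phi_j)=\sum_j\phi_j\prod_{i<j}(1-\phi_i).$$

Then $0\le\eta\le1$, $\eta=1$ on $\mathcal A_\rho$, and $\|\eta\|_{H^2}\le c/\rho$. Apply Lemma 3.4 to each summand, and Lemma 3.3 with $t=\frac43$ to each lattice. By (3.1) and the bounded overlap,

$$\|\Delta_hI_h(\eta\zeta_h)\|\le c\big(h^{4/3}+h^2L_h/\rho\big)\le ch^{4/3}L_h.\tag{6.6}$$

*Step 3: the consistency term.* Fix $\chi\in C_c^\infty(D)$ with $\chi=\pm1$ near $\mathcal A^\pm$. For $q\in\{q_\nu,\bar q_h\}$ we have $|q|=\chi q$. By (6.4) and Lemma 3.1(ii),

$$\begin{aligned}\int(1-\eta)\,d|q|&=\int(1-\eta)\,d\mu+\langle q-\bar q,\chi(1-\eta)\rangle\\&\le c\rho+\frac c\rho\big(\|u_h(q)-\bar u\|+\varepsilon_h\big).\end{aligned}$$

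Split $\zeta_h=I_h(\eta\zeta_h)+I_h((1-\eta)\zeta_h)$. We use (6.6) for the first part, and (3.3) with the last estimate for the second. This yields

$$|\langle q_\nu-\bar q_h,\zeta_h\rangle|\le ch^{4/3}L_h\big(E_h+\|u_h(q_\nu)-\bar u\|+\varepsilon_h\big)+ch^{8/3}L_h.$$

Lemmas 3.2 and 4.1, (6.5), and Young's inequality now give

$$E_h^2\le c\big(h^{2\kappa_d}+h^{8/3}L_h^2\big)\le ch^{2\kappa_d}.\qquad∎$$

*Remark 6.4.* Under these assumptions Lemma 3.1 gives $\|\bar u-u_h(\bar q)\|\le ch^{3/2}$. The discrete optimal state is therefore not a quasi-best approximation of $\bar u$.

*Remark 6.5.* Theorems 5.2 and 6.2 can be combined. If $\bar z\in C^{2,1}(D)$ and $\mathcal A$ has at least one curved point, then $\ln E_h/\ln h\to\kappa_d$ for almost every orientation of a mesh that is uniform in $D$.

## 7. Examples and extensions

**7.1. The radial examples.** Consider the examples of [15, sections 8.1 and 8.2] in which the control is supported on the circle or sphere of radius $\frac12$. The adjoint state is a piecewise cubic function of $|x|$. Its one-sided second derivatives at $|x|=\frac12$ both equal $24\alpha$. Thus $\bar z$ is of class $C^{2,1}$ near $\mathcal A$, and $u_d$ is continuous and piecewise smooth there. Assumption 1 holds, and every active point is curved.

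On meshes satisfying Assumption 2, the exact orders for these examples are therefore $\frac76$ and $\frac97$. The computations in [15] used non-simplicial meshes, which our theorems do not cover.

**7.2. Smooth desired states.** Let $\Gamma\subset\Omega$ be a smooth closed hypersurface and $\theta>0$ a smooth density on it. Put $\bar q=\theta\mathcal H^{d-1}|_\Gamma$, $\bar u=u(\bar q)$, and $w=u(\bar u)$. By the regularity theory for transmission problems, $w$ is of class $C^{2,1}$ near $\Gamma$ and smooth up to $\Gamma$ from either side. We can therefore choose a smooth function $f$ with

$$w-f=-\alpha+\operatorname{dist}(\cdot,\Gamma)^2+\mathcal O\big(\operatorname{dist}(\cdot,\Gamma)^3\big).$$

Let $\chi$ be a cutoff function that equals one near $\Gamma$ and is supported in a sufficiently thin neighborhood of it. Set $\bar z=\chi(w-f)$ and $u_d=\bar u+\Delta\bar z$. Then (2.1) holds with $\mathcal A=\Gamma$, and $u_d$ is bounded and smooth in $\Omega$.

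Hence every smooth closed hypersurface with nonvanishing Gauss curvature, with any smooth positive density, occurs in Theorem 6.3 for a smooth desired state.

**7.3. Resonant orientations.** Now let $\Gamma$ contain a flat piece and let $\theta=1$. Take $\bar z=\chi\,(\operatorname{dist}(\cdot,\Gamma)^2-\alpha)$ and $u_d=\bar u+\Delta\bar z$. Assumption 1 holds, and $\bar z$ is smooth. Let $s$ be the signed distance to the plane of the flat piece.

**Proposition 7.1.** *In this example, suppose that the meshes are uniform near an interior point of the flat piece. Suppose that their nodes there form a cubic lattice of width $\hat h=h/\sqrt d$, with layers $s\in\hat h(\mathbb Z+\frac14)$. Then $E_h\ge ch$.*

*Proof.* Construct $U'$ and $\psi$ as in the proof of Theorem 6.2. Then (6.1) and (6.2) hold with $Z=s^2$. Put $E=E_h+h^{4/3}$, so that $\|\bar q_h-\bar q\|_{W^*}\le cE$ by Lemma 3.1. Take $0\le\varphi\in C_c^\infty(U')$ with $\langle\bar q,\varphi\rangle=1$.

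At the nodes we have $(s-\frac14\hat h)(s+\frac34\hat h)\ge0$. Since $\bar q_h\ge0$ in $U'$ and $\langle\bar q,\varphi s\rangle=0$,

$$\langle\bar q_h,\varphi s^2\rangle\ge\tfrac3{16}\hat h^2\langle\bar q_h,\varphi\rangle-\tfrac12\hat h\langle\bar q_h,\varphi s\rangle\ge\tfrac3{16}\hat h^2-chE.$$

By (6.2), $\psi\ge-\frac1{16}\hat h^2$ at the nodes of the layer $s=\frac14\hat h$. The trapezoidal rule on this layer reproduces $\langle\bar q,v\rangle$ up to an error $ch\|v\|_{H^2}$ for $v$ compactly supported in $U'$. Applying this to $v=\varphi\psi$ and $v=\varphi$, we get

$$\langle\bar q_h,\varphi s^2\rangle=-\langle\bar q_h,\varphi\psi\rangle\le-\langle\bar q,\varphi\psi\rangle+cE^2\le\tfrac1{16}\hat h^2+c\,(h^3+hE+E^2).$$

The two estimates imply $E\ge ch$, and hence $E_h\ge ch$. ∎

Thus the exceptional set in Theorem 5.1 cannot be removed.

**7.4. State constraints.** Conditions (2.1) are also the optimality conditions of the state constrained problem

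$$\text{Minimize}\quad\tfrac12\|p+u_d\|^2,\quad p\in L^2(\Omega),\qquad\text{subject to}\quad|u(p)|\le\alpha,$$

whose solution is $\bar p=\bar u-u_d$. Likewise, (3.2) shows that $\bar p_h=\bar u_h-u_d$ solves its variational discretization in the sense of [9]. Hence $\|\bar p-\bar p_h\|=E_h$. Under the same assumptions, all the results above apply to the $L^2$ error of the control in this problem.

## References

[1] J. Bey, *Simplicial grid refinement: On Freudenthal's algorithm and the optimal number of congruence classes*, Numer. Math., 85 (2000), pp. 1–29.

[2] J. Brandts and M. Křížek, *Gradient superconvergence on uniform simplicial partitions of polytopes*, IMA J. Numer. Anal., 23 (2003), pp. 489–505.

[3] S. C. Brenner and L.-Y. Sung, *A new convergence analysis of finite element methods for elliptic distributed optimal control problems with pointwise state constraints*, SIAM J. Control Optim., 55 (2017), pp. 2289–2304.

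[4] L. A. Caffarelli and A. Friedman, *The obstacle problem for the biharmonic operator*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), 6 (1979), pp. 151–184.

[5] E. Casas, C. Clason, and K. Kunisch, *Approximation of elliptic control problems in measure spaces with sparse solutions*, SIAM J. Control Optim., 50 (2012), pp. 1735–1752.

[6] E. Casas, M. Mateos, and B. Vexler, *New regularity results and improved error estimates for optimal control problems with state constraints*, ESAIM Control Optim. Calc. Var., 20 (2014), pp. 803–822.

[7] J. W. S. Cassels, *An Introduction to the Geometry of Numbers*, Springer, Berlin, 1959.

[8] C. Clason and K. Kunisch, *A duality-based approach to elliptic control problems in non-reflexive Banach spaces*, ESAIM Control Optim. Calc. Var., 17 (2011), pp. 243–266.

[9] K. Deckelnick and M. Hinze, *Convergence of a finite element approximation to a state-constrained elliptic control problem*, SIAM J. Numer. Anal., 45 (2007), pp. 1937–1953.

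[10] V. Duval and G. Peyré, *Sparse regularization on thin grids I: The Lasso*, Inverse Problems, 33 (2017), 055008.

[11] J. Frehse, *On the regularity of the solution of the biharmonic variational inequality*, Manuscripta Math., 9 (1973), pp. 91–103.

[12] D. Leykekhman, B. Vexler, and D. Walter, *Numerical analysis of sparse initial data identification for parabolic problems*, ESAIM Math. Model. Numer. Anal., 54 (2020), pp. 1139–1180.

[13] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, Cambridge, 1995.

[14] J.-M. Mirebeau, *Anisotropic fast-marching on Cartesian grids using lattice basis reduction*, SIAM J. Numer. Anal., 52 (2014), pp. 1573–1599.

[15] K. Pieper and B. Vexler, *A priori error analysis for discretization of sparse elliptic optimal control problems in measure space*, SIAM J. Control Optim., 51 (2013), pp. 2788–2808.

[16] L. B. Wahlbin, *Superconvergence in Galerkin Finite Element Methods*, Lecture Notes in Math. 1605, Springer, Berlin, 1995.
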